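# The worst-case rate of inexact regularization for affine second-order cone complementarity problems with the Cartesian $P_0$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rate of the inexact Tikhonov method of Pan and Chen for affine second-order cone complementarity problems with the Cartesian $P_0$-property and a nonempty bounded solution set. Let the cone be a product of $r$ second-order cones of dimension $l\ge3$ and any number of half-lines. We show that every point accepted with a small regularization parameter $\varepsilon$ and a small tolerance $\tau$ lies within $O((\varepsilon+\sqrt\tau)^{1/N})$ of the solution set, where $N\le4(2l)^{2r-1}$. For $l\ge9$ and each positive integer $\kappa$, we construct a problem for which some accepted point is at distance at least $(\varepsilon+\sqrt\tau)^{1/D}$, where $D\ge(l/8)^{2r-1}$, whenever the parameters are small and $\tau\ge\varepsilon^\kappa$. The exact trajectory of the same problem converges at the rate $O(\varepsilon)$. The upper estimate comes from an error bound on bounded sets that holds for every solvable affine problem. Cones of unequal dimensions are also covered.

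*Keywords:* Second-order cone complementarity problem; Tikhonov regularization; Cartesian $P_0$-property; Hölder error bound; Polar degree

## 1. Introduction

Given $F(x)=Mx+q$ with $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the affine second-order cone complementarity problem SOCCP($F$) asks for a vector $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0.\tag{1}$$
Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and $\mathcal K^l=\{(t,\bar x)\in\mathbb R\times\mathbb R^{l-1}:t\ge\|\bar x\|\}$. Factors of dimension at most two are polyhedral. We assume that there are $r\ge1$ other factors, numbered so that
$$3\le n_1\le\cdots\le n_r,\qquad n_i\le2\quad(i>r).$$
The solution set of (1) is denoted by $\mathcal S^*$.

Tikhonov regularization replaces $F$ by $F_\varepsilon(x)=F(x)+\varepsilon x$. Facchinei and Kanzow [6] analyzed it for $P_0$-functions on the orthant, and Pan and Chen [16] extended the analysis to SOCCPs with the Cartesian $P_0$-property. The inexact method [16, Algorithm 5.1] accepts as its $k$th iterate any point with
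$$\Psi_{\varepsilon_k}(x^k)\le\tau_k,\tag{2}$$
where $\Psi_\varepsilon$ is the Fischer–Burmeister merit function of SOCCP($F_\varepsilon$) and $\varepsilon_k,\tau_k\downarrow0$. By [16, Theorem 5.1], $\operatorname{dist}(x^k,\mathcal S^*)\to0$ if $\mathcal S^*$ is nonempty and bounded and a growth hypothesis, called Condition A, holds. That theorem gives no rate. We ask what rate can be added to it in the affine case.

Several earlier results bear on this question. Tseng [20] gave error bounds for regularized problems on the orthant, and Ye and Zhou [21] gave sufficient conditions for a Lipschitz error bound for the SOCCP. A monotone affine problem is a feasibility problem with at most $2r+1$ nonpolyhedral second-order cones, so the theory of Sturm [19] and Lourenço [13] gives it a Hölder exponent depending only on $r$. Without monotonicity, some Hölder exponent still exists [14]. However, the explicit exponents for polynomial systems and polynomial complementarity problems [4,12,17] are exponentially small in $n$. Other questions about a fixed number of quadratic constraints have bounds polynomial in the dimension [2,8], but we know of no matching upper and lower bounds for the exponent of (1).

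Put $k_i=\lfloor(n_i-1)/8\rfloor$ and
$$N=4(2n_r-2)\prod_{i<r}(2n_i-2)^2,\qquad D=2k_r\prod_{i<r}(2k_i)^2.\tag{3}$$
We prove the following results.

(a) Every solvable affine SOCCP has an error bound with exponent $1/N$ on bounded sets.

(b) If $M$ has the Cartesian $P_0$-property and $\mathcal S^*$ is nonempty and bounded, then (2) implies $\operatorname{dist}(x^k,\mathcal S^*)=O((\varepsilon_k+\sqrt{\tau_k})^{1/N})$. Condition A is not needed.

(c) If $n_1\ge9$ and half-line factors may be added, neither exponent can be raised above $1/D$. This remains true under Condition A, with $\tau_k=\varepsilon_k^\kappa$ for any fixed positive integer $\kappa$, and with an exact trajectory that converges at the rate $O(\varepsilon)$.

For fixed $r$ and $n_1=\cdots=n_r=l$, both $N$ and $D$ have order $l^{2r-1}$. By comparison, the algebraic degree of the complementarity equations is $(2l-2)^r$. For $r\ge2$ and large $l$, the reciprocal of the worst exponent therefore far exceeds that degree. Statement (c) concerns the points that (2) accepts, not the points returned by a particular inner solver.

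Section 2 collects the tools, and Section 3 proves (a). Section 4 builds a system of equations with a very flat zero, and Section 5 proves (b) and (c).

We write $[\cdot]_+$ for the projection onto the cone at hand, $\mathbf 1$ for a vector of ones, $\mathrm i$ for the imaginary unit, and $J=\operatorname{diag}(1,-1,\dots,-1)$. For complex vectors, $\nu\cdot z=\sum_j\nu_jz_j$. The set of complementary pairs is
$$\Omega=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\}.$$
Constants in $O(\cdot)$ may depend on the problem.

## 2. Preliminaries

We begin with the matrix classes and residuals, and then state the facts from algebraic geometry that we use.

**Definition 2.1.** A matrix $M$ has the *Cartesian $P_0$-property* if each $x\ne0$ has a block $x_i\ne0$ with $\langle x_i,(Mx)_i\rangle\ge0$. It has the *Cartesian $P$-property* if the block can always be chosen with strict inequality.

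If $M$ has the first property, then $M+\varepsilon I$ has the second for every $\varepsilon>0$. In that case SOCCP($F_\varepsilon+b$) has exactly one solution for each $b\in\mathbb R^n$; see [7, Section 3.5] or [16, Remark 4.1]. For $b=0$ we call this solution $x(\varepsilon)$.

The solution is continuous in $b$. Indeed, by compactness there is $\rho>0$ such that the solutions $x,x'$ for $b,b'$ satisfy
$$\rho\|x-x'\|^2\le\max_i\langle x_i-x_i',((M+\varepsilon I)(x-x'))_i\rangle\le\|x-x'\|\,\|b-b'\|.$$

For $\varepsilon\ge0$, define
$$\Psi_\varepsilon(x)=\tfrac12\big\|(x^2+F_\varepsilon(x)^2)^{1/2}-x-F_\varepsilon(x)\big\|^2,\qquad R_\varepsilon(x)=x-[x-F_\varepsilon(x)]_+,$$
where squares and square roots are taken blockwise in the Jordan algebra. By [3],
$$(2-\sqrt2)\|R_\varepsilon(x)\|\le\sqrt{2\Psi_\varepsilon(x)}\le(2+\sqrt2)\|R_\varepsilon(x)\|.\tag{4}$$
Moreau's decomposition and the nonexpansiveness of the projection give
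$$(x-R_\varepsilon(x),\,F_\varepsilon(x)-R_\varepsilon(x))\in\Omega,\tag{5}$$
$$(x,F_\varepsilon(x)-e)\in\Omega\ \Longrightarrow\ \|R_\varepsilon(x)\|\le\|e\|.\tag{6}$$

Now let $X\subseteq\mathbb C^d$ be an irreducible algebraic cone. Its *conormal variety* $\operatorname{Con}(X)\subseteq\mathbb C^d\times\mathbb C^d$ is the closure of the set of pairs $(z,\nu)$ such that $z$ is a smooth point of $X$ and $\nu\cdot T_zX=0$. It is irreducible of dimension $d$.

Call an equation *split* if it is affine in $z$ alone or affine in $\nu$ alone. Let $\delta_j$ be the number of points of $\operatorname{Con}(X)$ that satisfy $j$ general affine equations in $z$ and $d-j$ general affine equations in $\nu$. Put $\delta_X(t)=\sum_j\delta_jt^j$.

**Property 2.1.**

(a) *Any $d$ split equations have at most $\max_j\delta_j$ isolated solutions in $\operatorname{Con}(X)$.*

(b) *We have $\delta_{X\times X'}=\delta_X\delta_{X'}$. If $X$ is a linear subspace, then $\delta_X=t^{\dim X}$.*

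(c) *Let $X$ be the cone over a smooth projective variety $Y$ with hyperplane class $h$. Let $\mathcal T$ be the vector bundle on $Y$ formed by the tangent spaces of $X$. Apart from zeros, the coefficients of $\delta_X$ are the polar degrees*
$$\int_Yc_j(\mathcal T^\vee)\,h^{\dim Y-j},\qquad0\le j\le\dim Y.$$

These facts are standard. Part (a) holds because isolated solutions persist under small perturbations of the equations. The numbers $\delta_j$ form the multidegree of the bihomogeneous variety $\operatorname{Con}(X)$, which is read from its bigraded Hilbert series [15, Chapter 8]. Part (b) follows because $\operatorname{Con}(X\times X')=\operatorname{Con}(X)\times\operatorname{Con}(X')$ and Hilbert series multiply. For (c), see [9,18].

## 3. An error bound for affine problems

In this section $M$ is arbitrary. We first bound the degrees attached to the pieces of $\Omega$.

**Lemma 3.1.** *The set $\Omega$ is a finite union of smooth manifolds. Each is an open subset of the real smooth points of an irreducible algebraic cone $X\subseteq\mathbb C^{2n}$, defined over $\mathbb R$, for which all coefficients of $\delta_X$ are at most $N-1$.*

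**Proof.** We split the complementarity set of each factor into pieces and take products. A polyhedral factor has finitely many pieces, each open in a linear subspace.

For $\mathcal K^l$ with $l\ge3$ there are six pieces. The pieces $\{0\}\times\{0\}$, $\operatorname{int}\mathcal K^l\times\{0\}$ and $\{0\}\times\operatorname{int}\mathcal K^l$ are open in linear subspaces. In two more, one vector is zero and the other is a nonzero boundary point. Up to a factor $\{0\}$, the corresponding variety is the cone over the smooth quadric $Q=\{x^{\mathrm T}Jx=0\}\subset\mathbb P^{l-1}$. This quadric has $l-1$ polar degrees, all equal to $2$.

The last piece consists of the pairs $(x,\sigma Jx)$ with $\sigma>0$ and $x$ a nonzero boundary point. After a linear change of coordinates, its variety is the cone $\{u\otimes x:u\in\mathbb C^2,\ x^{\mathrm T}Jx=0\}$ over $Y=\mathbb P^1\times Q$.

Let $\alpha,\beta$ be the hyperplane classes of the two factors. Then $h=\alpha+\beta$, $\alpha^2=\beta^{l-1}=0$ and $\int_Y\alpha\beta^{l-2}=2$. The tangent space at $u\otimes x$ is $\mathbb C^2\otimes x+u\otimes x^\perp$, where $x^\perp=\{v:v^{\mathrm T}Jx=0\}$. The two summands meet in the line through $u\otimes x$. Whitney's formula gives
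$$c(\mathcal T^\vee)=\frac{(1+\beta)^2(1+\alpha)^l}{(1+\alpha-\beta)(1+\alpha+\beta)}
=\frac{1+\beta}{1-\beta}+\alpha\left(l\,\frac{1+\beta}{1-\beta}-\frac2{(1-\beta)^2}\right).$$
Thus $c_1=2\beta+(l-2)\alpha$, and $c_j=2\beta^j+2(l-j)\alpha\beta^{j-1}$ for $j\ge2$. The polar degrees are
$$2(l-1),\qquad6(l-2),\qquad8(l-j)-4\quad(2\le j\le l-1),$$
and their sum is $(2l-2)^2-2$.

For each of the six pieces, therefore, every coefficient is less than $4(2l-2)$ and the coefficients sum to at most $(2l-2)^2$. In a product of polynomials with nonnegative coefficients, each coefficient is at most the largest coefficient of one factor times the coefficient sums of the others. Apply this with Property 2.1(b), taking the largest coefficient in the $r$th factor. ∎

The next lemma turns a degree bound into a gradient inequality. The use of the normalized blow-up goes back to Lejeune-Jalabert and Teissier [11]. Bounding its exceptional multiplicities by degrees is the idea behind [5]. Here we use only split equations, so the bound is the largest coefficient of $\delta_X$ rather than the sum of the coefficients. This saves a factor of order $n_r$.

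**Lemma 3.2.** *Let $X\subseteq\mathbb C^d$ be an irreducible algebraic cone, and let the positive integer $\Delta$ bound the coefficients of $\delta_X$. Let $\mathcal A\subseteq\mathbb C^d$ be an affine subspace and $W$ an irreducible component of $\operatorname{Con}(X)\cap\{z\in\mathcal A\}$. Suppose that $f(z)\in\mathbb C$ and $\xi(\nu)\in\mathbb C^d$ are affine and that*
$$\mathrm df=\xi\cdot\mathrm dz\tag{7}$$
*on a nonempty Zariski open set of smooth points of $W$. Then, for each compact $B\subseteq W$, there are $C,\gamma>0$ such that*
$$|f|^\Delta\le C\|\xi\|^{\Delta+1}\quad\text{on }B\cap\{|f|\le\gamma\}.$$

**Proof.** The claim is trivial if $f$ is constant on $W$. We may thus assume that $e=\dim W\ge1$ and $\xi\not\equiv0$ on $W$.

Take the closure in $W\times\mathbb P^{d-1}$ of the graph of the rational map $[\xi]$, and let $W'$ be its normalization. The projection $\pi:W'\to W$ is proper, surjective and birational. On the chart of $W'$ where the $j$th projective coordinate is nonzero, all ratios $\xi_i/\xi_j$ are regular. Hence $\{\xi=0\}\subset W'$ is a finite, possibly empty, union of irreducible divisors.

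Let $E$ be one of these divisors, and let $k$ be the order of vanishing of $\xi$ along it. Since $W'$ is normal, both $W'$ and $E$ are smooth at a general point $p\in E$. Near $p$ we have $E=\{t=0\}$ for a local coordinate $t$, and $\xi=t^k\eta$ with $\eta$ holomorphic and, say, $\eta_1(p)\ne0$. Identity (7) extends to this neighborhood by continuity. It shows that $f$ has a constant value $f_E$ on $E$ and that $\partial f/\partial t=O(t^k)$. Therefore
$$\operatorname{ord}_E(f-f_E)\ge k+1.\tag{8}$$

We claim that $k\le\Delta$. First, $W$ is a component of the set cut from $\operatorname{Con}(X)$ by $d-e$ affine equations in $z$. To see this, successively impose general affine equations that hold on $\mathcal A$. An irreducible subvariety of $\operatorname{Con}(X)$ strictly containing $W$ does not lie in $\{z\in\mathcal A\}$. Each equation therefore lowers the dimension of all components containing $W$, until that dimension is $e$.

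Let $W^\circ\subseteq W$ be a nonempty Zariski open set that misses the other components of this cut and over which $\pi$ is an isomorphism. As $p$ is general, all points near $p$ and outside $E$ lie over $W^\circ$.

Normalization is finite, so $E$ maps finitely to its image in $W\times\mathbb P^{d-1}$. This map is an immersion at the general point $p$. We can thus choose $y_1,\dots,y_{e-1}$ among the functions $z_j$, $\nu_j$ and $\xi_j/\xi_1$ so that $(t,y)$ are local coordinates on $W'$ at $p$. Add the equations
$$y_j=y_j(p)\quad(1\le j<e),\qquad\xi_1=b,$$
where $b\ne0$ is small. After clearing the denominator $\xi_1$, we have $d$ split equations in total. On the curve $y=y(p)$, the equation $t^k\eta_1=b$ has $k$ distinct small nonzero roots. They give $k$ distinct points of $W^\circ$, each an isolated solution in $\operatorname{Con}(X)$. Property 2.1(a) proves the claim.

Now remove from $W'$ the divisors with $f_E\ne0$, and call the remaining open set $U$. On the $j$th chart, (8) shows that the order of $f^\Delta/\xi_j^{\Delta+1}$ along each remaining divisor is at least
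$$\Delta(k+1)-(\Delta+1)k=\Delta-k\ge0.$$
By normality, this function is regular on the part of the chart in $U$. So the desired inequality holds locally on $U$. Choose $\gamma$ smaller than every nonzero $|f_E|$. Then $\pi^{-1}(B\cap\{|f|\le\gamma\})$ is a compact subset of $U$, and the result follows. ∎

The passage from a gradient inequality to an error bound is the usual application of Ekeland's principle; see, for example, [1].

**Theorem 3.1.** *Let $F$ be affine with $\mathcal S^*\ne\emptyset$. For every bounded $B\subset\mathbb R^n$ there is $C>0$ such that*
$$\operatorname{dist}(x,\mathcal S^*)\le C\|R_0(x)\|^{1/N}\qquad(x\in B).$$

**Proof.** For $z=(x,y)$ put $g(z)=\|Mx+q-y\|_\infty$. This is the maximum of finitely many affine functions $g_j$. We first prove the following statement.

(∗) For each $L>0$ there are $c,\gamma\in(0,1]$ such that, if $z\in\Omega$, $\|z\|\le L$, $0<g(z)\le\gamma$, and $z$ minimizes $g+\rho\|\cdot-z\|$ over $\Omega$ for some $\rho\ge0$, then $\rho\ge c\,g(z)^{1-1/N}$.

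We may assume $\rho\le1$. Choose a manifold from Lemma 3.1 that contains $z$, with its cone $X$, and let $I=\{j:g_j(z)=g(z)\}$. The optimality condition on this manifold gives a normal vector $\nu$ and a vector $u\in\operatorname{conv}\{\nabla g_j:j\in I\}$ with $\|u+\nu\|\le\rho$. In particular, $(z,\nu)$ lies in a fixed bounded subset of $\operatorname{Con}(X)$.

Let $\mathcal A$ be the affine subspace on which the functions $g_j$, $j\in I$, agree, and let $f$ be one of these functions. Let $P$ be the orthogonal projector onto the direction space of $\mathcal A$, and set $\xi(\nu)=P(\nabla f+\nu)$. Since $Pu=P\nabla f$, we have $\|\xi(\nu)\|\le\rho$.

Complexify these objects, and take a component $W$ of $\operatorname{Con}(X)\cap\{z\in\mathcal A\}$ through $(z,\nu)$. Because $z$ is a smooth point of $X$, a general point of $W$ also lies over a smooth point of $X$. There we have $\nu\cdot\mathrm dz=0$ and $P\,\mathrm dz=\mathrm dz$, which give (7). Lemma 3.2 with $\Delta=N-1$ yields $g(z)^{N-1}\le C\rho^N$ when $g(z)$ is small. There are only finitely many choices of $X$, $I$ and $W$, so (∗) follows.

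Next let $Z=\Omega\cap\{g=0\}$, and let $z$ range over a bounded subset of $\Omega$. Suppose that $d=\operatorname{dist}(z,Z)>0$. Ekeland's principle gives $z'\in\Omega$ with $\|z'-z\|\le d/2$ and $g(z')\le g(z)$ that minimizes
$$g^{1/N}+\frac{2g(z)^{1/N}}d\,\|\cdot-z'\|$$
over $\Omega$. The points $z'$ remain bounded, and $g(z')>0$. By the concavity of $t^{1/N}$, the point $z'$ also minimizes $g+\rho\|\cdot-z'\|$ with
$$\rho=2N\,g(z')^{1-1/N}g(z)^{1/N}/d.$$
If $g(z)\le\gamma$, then (∗) gives $d\le(2N/c)g(z)^{1/N}$. If $g(z)>\gamma$, the same estimate holds with a larger constant, because $d$ is bounded.

Finally, for $x\in B$ put $e=R_0(x)$ and $z=(x-e,F(x)-e)$. By (5), $z\in\Omega$, and $g(z)=\|(I-M)e\|_\infty$. Hence $\operatorname{dist}(x,\mathcal S^*)\le\|e\|+C\|e\|^{1/N}$. As $e$ is bounded, the theorem follows. ∎

## 4. A flat system on a product of spheres

The classical way to obtain a large Łojasiewicz exponent is to chain equations of the form $s_{i+1}=s_i^k$; see [10]. A complementary pair on the boundary of one cone allows many numbers to be multiplied by a single scalar, and this supplies one link per cone. We obtain $r-1$ further links from the sphere constraints, by arranging that a weighted sum of them is a sum of squares.

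For real $s,\theta$ and positive integers $j,k$, put
$$\omega_j(\theta)=\frac{j+\mathrm i\theta}{j-\mathrm i\theta},\qquad h(s)=\frac{s^2}{1+s^2},\qquad\varphi_k(\theta)=\prod_{j=1}^k\frac{\theta^2}{j^2+\theta^2}.$$
We regard $\mathbb C^k$ as a real vector space. For $w\in\mathbb C^k$ and real $\theta,t$, define
$$A_k(w,\theta,t)=\sum_{j=1}^k\Big(j^2|w_j|^2+j^2+2t-2(j^2-t)\operatorname{Re}w_j-4j\theta\operatorname{Im}w_j\Big),$$
$$B_k(w)=\sum_{j=1}^k(|w_j|^2-1).$$

**Lemma 4.1.** *Let $k\ge1$.*

(a) *There are real affine functions $\Theta_k,T_k$ on $\mathbb C^{2k}$ whose values at $(\omega_1(s)^j)_{j=1}^{2k}$ are $h(s)^k$ and $h(s)^{2k}$, respectively.*

(b) *There is a real affine function $\Lambda_k$ on $\mathbb C^k$ whose value at $(\omega_j(\theta))_{j=1}^k$ is $\varphi_k(\theta)$.*

(c) *For all $w$ and $\theta$,*
$$A_k(w,\theta,\theta^2)+\theta^2B_k(w)=\sum_{j=1}^k|(j-\mathrm i\theta)w_j-(j+\mathrm i\theta)|^2.\tag{9}$$
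*Both $A_k(w,\theta,\theta^2)$ and $B_k(w)$ vanish when $w_j=\omega_j(\theta)$ for all $j$.*

**Proof.** For (a), expand the powers of $h=(2-\omega_1-\omega_1^{-1})/4$. For (b), use partial fractions in $\theta^2$ and the identity $1+\operatorname{Re}\omega_j(\theta)=2j^2/(j^2+\theta^2)$. For (c), the $j$th term on the right of (9) equals
$$(j^2+\theta^2)(|w_j|^2+1)-2(j^2-\theta^2)\operatorname{Re}w_j-4j\theta\operatorname{Im}w_j.$$
This proves (9). The last assertion follows from (9) and $|\omega_j(\theta)|=1$. ∎

Let $\Sigma$ be the set of tuples $(a_i,s_i)_{i=1}^r$ with $a_i\in\mathbb R^{n_i-1}$, $\|a_i\|=1$ and $s_i\in\mathbb R$.

**Proposition 4.1.** *Suppose that $n_1\ge9$. There are a map $H$ on $\Sigma$, whose components are affine functions of the quantities $a_i$, $s_i$ and $s_ia_i$, and a continuous curve $\Gamma:\mathbb R\to\Sigma$ such that:*

(a) *the coordinate $s_1$ of $\Gamma(s)$ equals $s$, and all $s_i$ vanish at $\Gamma(0)$;*

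(b) *$\Gamma(0)$ is the only zero of $H$;*

(c) *$\|H(\Gamma(s))\|\le|s|^D$ for all $s$.*

**Proof.** Introduce variables $s_i\in\mathbb R$ and $u^i\in\mathbb C^{2k_i}$ for $i\le r$, and $w^i\in\mathbb C^{k_i}$ for $i<r$. Write $\theta_i=\Theta_{k_i}(u^i)$ and $t_i=T_{k_i}(u^i)$. For $i<r$ put
$$A^i=A_{k_i}(w^i,\theta_i,t_i),\qquad B^i=B_{k_i}(w^i),$$
and set $A^r=B^r=B^0=0$. Let $V_i=(u^i,w^i,w^{i-1})$, omitting $w^0$ and $w^r$. Its real dimension is at most $8k_i\le n_i-1$. Consider the quadratic polynomials
$$P_i(V_i)=A^i-\tfrac12B^i+\tfrac12B^{i-1}+C(\|u^i\|^2-2k_i).$$
The quadratic part of $P_i$ is positive definite in the $w$-variables. Fix $C>0$ so large that it is positive definite in all of $V_i$, for each $i$.

With $u_0^i=1$, impose the equations
$$(1-\mathrm is_i)u_j^i=(1+\mathrm is_i)u_{j-1}^i\qquad(i\le r,\ 1\le j\le2k_i),\tag{10}$$
$$P_i(V_i)=0\qquad(i\le r),\tag{11}$$
$$s_{i+1}=\Lambda_{k_i}(w^i)\qquad(i<r).\tag{12}$$
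Equation (10) says that $u_j^i=\omega_1(s_i)^j$. It implies $\|u^i\|^2=2k_i$, $\theta_i=h(s_i)^{k_i}$ and $t_i=\theta_i^2$. Define positive weights by $\mu_1=1$ and $\mu_{i+1}=(1+2\theta_i^2)\mu_i$. Under (10),
$$\sum_{i=1}^r\mu_iP_i=\sum_{i<r}\mu_i(A^i+\theta_i^2B^i).$$
By Lemma 4.1(c), equations (11) then hold if and only if $w_j^i=\omega_j(\theta_i)$ for all $i<r$ and all $j$.

Consequently, the solutions of (10)–(12) form a continuous curve parametrized by $s=s_1$, on which
$$\theta_i=h(s_i)^{k_i},\qquad s_{i+1}=\varphi_{k_i}(\theta_i).$$
Here $0\le\theta_i\le s_i^{2k_i}$ and $0\le s_{i+1}\le\theta_i^{2k_i}$. Thus $0\le\theta_r\le|s|^D$, and $\theta_r=0$ exactly when $s=0$.

It remains to express the system on $\Sigma$. The polynomial $P_i$ has a positive definite quadratic part. It also has more than one zero, since $u^i$ is not constant on the curve. Hence there is an affine bijection $L_i$ such that $P_i(V_i)=0$ if and only if $\|L_i(V_i)\|=1$.

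Given a point of $\Sigma$, define $V_i$ by applying $L_i^{-1}$ to the first $\dim V_i$ coordinates of $a_i$. Let $H$ list the residuals of the following requirements:

- the remaining coordinates of each $a_i$ vanish;
- the copies of $w^i$ in $V_i$ and $V_{i+1}$ agree;
- equations (10) and (12) hold;
- $\theta_r=0$.

These residuals are affine in $a_i,s_i,s_ia_i$. Given the first requirement, (11) is equivalent to $\|a_i\|=1$. The curve found above therefore defines $\Gamma$. Along it, every component of $H$ vanishes except $\theta_r$, and (a)–(c) follow. ∎

## 5. Rate of the inexact regularization method

We first apply Theorem 3.1 to the acceptance test (2).

**Theorem 5.1.** *Let $M$ have the Cartesian $P_0$-property, and let $\mathcal S^*$ be nonempty and bounded. There are $C,\gamma>0$ such that, whenever $\varepsilon>0$, $\tau\ge0$ and $\varepsilon+\sqrt\tau\le\gamma$,*
$$\Psi_\varepsilon(x)\le\tau\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal S^*)\le C(\varepsilon+\sqrt\tau)^{1/N}.$$

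**Proof.** Choose $L$ with $\mathcal S^*\subset\{\|x\|<L\}$, and fix $x^*\in\mathcal S^*$. On the sphere of radius $L$, the function $\|R_0\|$ has a positive minimum $c$.

Suppose that $\Psi_\varepsilon(x)\le\tau$, and put $e=R_\varepsilon(x)$. By (4), $\|e\|\le3\sqrt\tau$. By (5), the point $x-e$ solves SOCCP($F_\varepsilon+b$) for $b=(M+\varepsilon I-I)e$. The point $x^*$ solves it for $b=-\varepsilon x^*$. As $b$ moves along the segment between these two vectors, the unique solution traces a continuous path from $x^*$ to $x-e$.

If this path met the sphere, (6) would give $c\le\varepsilon L+\|b\|$. That is impossible when $\varepsilon+\sqrt\tau$ is small. Hence $\|x-e\|<L$, and $x$ lies in a fixed bounded set. Now apply Theorem 3.1 with $\|R_0(x)\|\le\|e\|+\varepsilon\|x\|$. ∎

For the lower bound, we place the system of Proposition 4.1 inside a block triangular problem.

**Example 5.1.** Let $9\le n_1\le\cdots\le n_r$, let $\kappa\ge1$ be an integer, and put $n'=\sum_{i\le r}(n_i-1)$. A vector $\zeta=(\zeta_1,\dots,\zeta_r)\in\mathbb R^{n'}$ with all $\|\zeta_i\|>1$ determines a point of $\Sigma$ by $a_i=\zeta_i/\|\zeta_i\|$ and $s_i=\|\zeta_i\|-2$. Define
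$$Y_i(\zeta)=(1+s_i)(1,a_i)\in\mathcal K^{n_i}.$$
If $y_i=(y_{i1},\bar y_i)$ equals $Y_i(\zeta)$, then
$$s_i=y_{i1}-1,\qquad a_i=\zeta_i-\bar y_i,\qquad s_ia_i=2\bar y_i-\zeta_i.$$
Hence there is an affine map $G$ such that $G(\zeta,Y(\zeta))=(H,-H)$, evaluated at the corresponding point of $\Sigma$.

For small $s$, let $\zeta(s)$ be the vector with blocks $(2+s_i)a_i$ obtained from $\Gamma(s)$. Then $\|\zeta_i(0)\|=2$ for all $i$.

The variables of our problem are $y_i\in\mathcal K^{n_i}$ for $i\le r$, vectors $p^j,\lambda^j\in\mathbb R_+^{n'}$ for $1\le j\le\kappa$, a nonnegative vector $v$ of the same length as $G$, and two scalars $\alpha,\beta\ge0$. Use the abbreviations
$$p^0=0,\qquad\zeta=\zeta(0)+\frac{p^\kappa-\frac12\mathbf 1}{\sqrt{n'}}.$$
The components of $F$ paired with these variables are
$$\begin{aligned}
F_{p^j}&=\lambda^j-p^{j-1},&F_{\lambda^j}&=\mathbf 1-p^j,\\
F_{y_i}&=(1,\ \bar y_i-\zeta_i),&F_v&=v-G(\zeta,y),\\
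F_\alpha&=\beta-\eta\,\mathbf 1^{\mathrm T}v,&F_\beta&=1-\alpha.
\end{aligned}\tag{13}$$
The constant $\eta>0$ is fixed in the next proof. The map $F$ is affine, and the cone has $O(\kappa n')$ half-line factors.

**Theorem 5.2.** *For a suitable $\eta>0$, the problem in Example 5.1 has the following properties.*

(a) *Its matrix has the Cartesian $P_0$-property, $\mathcal S^*$ is nonempty and bounded, and Condition A of [16] holds.*

(b) *The exact trajectory satisfies $\|x(\varepsilon)-x^*\|=O(\varepsilon)$ as $\varepsilon\downarrow0$, for some $x^*\in\mathcal S^*$.*

(c) *If $\varepsilon\ge0$, $\tau>0$, $\tau\ge\varepsilon^\kappa$ and $\varepsilon+\sqrt\tau$ is small enough, then there is a point $x$, in a fixed bounded set, with*
$$\Psi_\varepsilon(x)\le\tau\qquad\text{and}\qquad\operatorname{dist}(x,\mathcal S^*)\ge(\varepsilon+\sqrt\tau)^{1/D}.$$

**Proof.** (a) Arrange the variables in the groups
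$$(p^1,\lambda^1),\ \dots,\ (p^\kappa,\lambda^\kappa),\ y,\ v,\ (\alpha,\beta).$$
The matrix $M$ of (13) is block lower triangular with respect to these groups. Each diagonal block is skew-symmetric or positive semidefinite. Given $x\ne0$, take the first group in which $x$ is nonzero. The sum of $\langle x_i,(Mx)_i\rangle$ over the cone factors in that group is nonnegative. Hence one term with $x_i\ne0$ is nonnegative, which is the Cartesian $P_0$-property.

To describe $\mathcal S^*$, note that for a scalar $f\ge0$ the conditions
$$0\le p\perp\lambda-f\ge0,\qquad0\le\lambda\perp1-p\ge0\tag{14}$$
hold exactly when $\lambda=f$, $p\in[0,1]$ and $f(1-p)=0$. Indeed, $\lambda>f$ would force both $p=0$ and $p=1$. Thus every solution has $p^j,\lambda^j\in[0,1]^{n'}$, and so $\|\zeta_i\|\ge3/2$.

It follows that $y_i\ne0$, since otherwise $F_{y_i}\notin\mathcal K^{n_i}$. Complementarity then gives $y_i=\sigma(1,a)$ and $F_{y_i}=(1,-a)$ with $\sigma>0$ and $\|a\|=1$. Hence $\zeta_i=(1+\sigma)a$, that is, $y=Y(\zeta)$. Next, $v=[G(\zeta,y)]_+$, and $(\alpha,\beta)$ is described by (14). Solving the groups in order shows that $\mathcal S^*$ is nonempty and bounded.

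Moreover, a solution with $\alpha<1$ has $v=0$, and therefore $H=0$. By Proposition 4.1(b),
$$\text{every solution has }\alpha=1\text{ or }p^\kappa=\tfrac12\mathbf 1.\tag{15}$$

Condition A concerns sequences along which, in some block $i$, the largest spectral value of $x_i$ tends to infinity, the smallest spectral value of $F_{\varepsilon,i}(x)$ is bounded below, and $\|F_i(x)\|/\|x_i\|$ is unbounded. It requires the cosine of the angle between $x_i$ and $F_i(x)$ to have a positive upper limit. For a half-line, both numbers are positive along a subsequence, so the requirement holds. For a block $y_i$, a lower bound on
$$1+\varepsilon y_{i1}-\|(1+\varepsilon)\bar y_i-\zeta_i\|$$
implies $\|F_{y_i}\|=O(1+\|y_i\|)$. No such sequence exists in that block, so Condition A holds.

(b) Direct substitution shows that, if all $\|\zeta_i\|>1$, the regularized conditions for $y$ and $v$ are satisfied by
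$$y=\frac{Y(\zeta)}{1+2\varepsilon},\qquad v=\frac{[G(\zeta,y)]_+}{1+\varepsilon}.\tag{16}$$
Set all $p^j$ and $\lambda^j$ equal to zero, use (16), and write $f(\varepsilon)=\eta\,\mathbf 1^{\mathrm T}v$. Here $\zeta\ne\zeta(0)$, so $f(0)>0$. For small $\varepsilon$, the last two conditions are satisfied by
$$\alpha=\frac{1+\varepsilon f(\varepsilon)}{1+\varepsilon^2},\qquad\beta=\frac{f(\varepsilon)-\varepsilon}{1+\varepsilon^2}.$$
By uniqueness, this point is $x(\varepsilon)$. All its coordinates are Lipschitz in $\varepsilon$ near zero, and their values at zero solve (1).

(c) Put $s=(\varepsilon+\sqrt\tau)^{1/D}$ and choose
$$p^\kappa=\tfrac12\mathbf 1+\sqrt{n'}\,(\zeta(s)-\zeta(0)),\qquad p^j=\varepsilon^{\kappa-j}p^\kappa\quad(1\le j<\kappa),$$
with all $\lambda^j=0$. For small $s$, all $p^j$ lie in $[0,1]^{n'}$ and $\zeta=\zeta(s)$. Define $y$ and $v$ by (16). Since $y-Y(\zeta)=O(\varepsilon)$, Proposition 4.1(c) gives
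$$\mathbf 1^{\mathrm T}v\le C_0(\varepsilon+\sqrt\tau),$$
where $C_0>0$ does not depend on $\eta$. Fix $\eta=1/(8C_0)$, and complete the point $x$ with
$$\beta=0,\qquad\alpha=\frac{\eta\,\mathbf 1^{\mathrm T}v}{\varepsilon+\sqrt\tau}\in\left[0,\tfrac18\right].$$
These points lie in a fixed bounded set.

All regularized complementarity conditions hold at $x$, except possibly those for $p^1$ and $\alpha$. The corresponding components of $F_\varepsilon(x)$ are $\varepsilon^\kappa p^\kappa$ and $-\sqrt\tau\,\alpha$. Since $\varepsilon^\kappa\le\sqrt{\varepsilon\tau}$ for $\varepsilon\le1$, implication (6) gives
$$\|R_\varepsilon(x)\|\le\left(\sqrt{n'\varepsilon}+\tfrac18\right)\sqrt\tau\le\tfrac14\sqrt\tau$$
when $\varepsilon$ is small. By (4), $\Psi_\varepsilon(x)\le\tau$.

Finally we use (15). A solution with $\alpha=1$ is at distance at least $7/8\ge s$ from $x$. A solution with $p^\kappa=\frac12\mathbf 1$ is at distance at least
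$$\|\zeta(s)-\zeta(0)\|\ge\|\zeta_1(s)\|-2=s.$$
This proves (c). ∎

Taking $\varepsilon=0$ in Theorem 5.2(c) shows that, for $n_1\ge9$, the exponent in Theorem 3.1 cannot be raised above $1/D$. For the method itself, Theorems 5.1 and 5.2 give the following conclusion.

**Corollary 5.1.** *Fix $9\le n_1\le\cdots\le n_r$ and a positive integer $\kappa$. Consider all affine Cartesian $P_0$ problems with these nonpolyhedral factors, any number of half-lines, and a nonempty bounded solution set. Let $E^*$ be the infimum of the numbers $E>0$ such that, for each of these problems, every sequence satisfying (2) with $\varepsilon_k\downarrow0$ and $\tau_k=\varepsilon_k^\kappa$ obeys*
$$\operatorname{dist}(x^k,\mathcal S^*)=O\big((\varepsilon_k+\sqrt{\tau_k})^{1/E}\big).$$
*Then*
$$8^{1-2r}\,n_r\prod_{i<r}n_i^2\ \le\ E^*\ \le\ 2^{2r+1}\,n_r\prod_{i<r}n_i^2.$$
*The same bounds hold if only problems satisfying Condition A are considered.*

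**Proof.** The two theorems give $D\le E^*\le N$. Since $k_i\ge1$, we have $n_i\le8k_i+8\le16k_i$, so $2k_i\ge n_i/8$. Substitute this and $2n_i-2\le2n_i$ into (3). ∎

**Remark 5.1.** The experiments in [16] use $\tau_k=\varepsilon_k=10^{-k}\varepsilon_0$. With this schedule, the exact iterates in Example 5.1 asymptotically gain at least one decimal digit of accuracy per outer iteration. Some sequences accepted by (2) need at least $2D$ outer iterations per digit.

## 6. Conclusions

For affine Cartesian $P_0$ problems with nonempty bounded solution sets, and with nonpolyhedral factors of dimension at least nine, we determined the reciprocal of the worst-case exponent of inexact regularization up to a constant factor per cone. With $r$ such cones of dimension $l$ and arbitrarily many half-lines, it lies between $(l/8)^{2r-1}$ and $4(2l)^{2r-1}$. The same bounds hold for the error bound exponent. At this level of precision, the Cartesian $P_0$-property gives no better error bound than an arbitrary matrix does.

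Two questions remain open. One is to find the exact exponent. The other is whether the order $l^{2r-1}$ can occur without additional half-lines, which our construction uses.
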